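# Algorithmic greenlining in polynomial time: An approximation scheme for scorecards under latent traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic greenlining asks for a selection criterion that resembles a given one but selects a more diverse group. Borgs et al. (2019) proved this problem NP-complete for conjunctions of cutoffs and asked for an approximation algorithm. We give a polynomial-time approximation scheme under the standard model of test scores, in which features are independent given a fixed number of latent traits and tend to increase with those traits. The algorithm receives the model and historical data. The features may be arbitrarily strongly correlated, and nothing is assumed about the protected attribute. The scheme covers every monotone points-based rule assembled from per-feature menus, as well as Boolean combinations of a fixed number of such rules. It approximates every attainable combination of diversity, similarity, and acceptance rate. Our main tool is an invariance principle: constantly many additive statistics determine how such a rule correlates with an arbitrary attribute. The running time is doubly exponential in the number of traits, which is necessary unless NP has randomized subexponential algorithms.

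## Introduction

Universities, employers, and lenders often select people by awarding points for each feature and comparing the total with a cutoff. Suppose such a rule selects few members of some group. Its designer would like to know whether a similar rule does better. An acceptable answer must be a rule of the same kind. It should not read the protected attribute, should not penalize a higher test score, and should use point values that the institution permits.

Borgs et al. (2019) named this search *algorithmic greenlining*. They solved it by enumeration for conjunctions of cutoffs on a constant number of features, proved it NP-complete in general, and left approximation open. On arbitrary datasets, known hardness results exclude even a weak approximation (Theorem 3). Independence among features would be a poor assumption, because test scores and grades are strongly correlated. Psychometric models explain this correlation through a few unobserved traits (Holland and Rosenbaum, 1986).

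We show that this structure makes greenlining tractable, however many features there are. For any fixed accuracy and number of traits, we compute in polynomial time a list of permitted rules that approximates the behavior of *every* permitted rule. The list either contains a nearly optimal diverse substitute or shows that no permitted rule meets the user's requirements. The relation between traits and features needs no parametric form or smoothness. The protected attribute and the user's original criterion may depend on the features in any way.

This last freedom is the main difficulty. Two rules with the same distribution of total points can select entirely different people. We identify a short *fingerprint* of a rule, additive over features, that determines its correlation with a given attribute. Dynamic programming then searches over fingerprints.

### Related work

**Searching for diverse criteria.** Database researchers refine range queries to meet diversity constraints (Shetiya et al., 2022; Li et al., 2023), without polynomial worst-case guarantees when the number of predicates grows. Laufer, Raghavan, and Barocas (2025) approximate less discriminatory classifiers that may decide separately on each of an explicit list of applicant types. Agarwal et al. (2018) assume an optimization oracle for the class and return a randomized classifier. We need no oracle, and we return one deterministic rule from the class.

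**Agnostic learning.** With a single objective, our problem is proper agnostic learning. Polynomial regression achieves additive error $\epsilon$ under product distributions and their mixtures, but its output lies outside the class (Kalai et al., 2008; Blais, O'Donnell, and Wimmer, 2010). The fast learner of Chandrasekaran et al. (2025) for halfspaces on the hypercube loses more than an additive $\epsilon$. Proper learners with additive error are known under the Gaussian distribution, for halfspaces (Diakonikolas et al., 2021) and functions of halfspaces (Tikhonov and Vasilyan, 2026). We borrow from Diakonikolas et al. the idea of extracting a small subspace from a low-degree approximation of the labels. They then search for a weight vector inside that subspace. Our features are not Gaussian, and the subspace may contain no permitted rule. We know of no published approximation scheme for our class of rules, even with independent features.

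**Sums of independent variables.** Matching a few additive parameters of a sum is an established method (Li and Yuan, 2013; Daskalakis and Papadimitriou, 2015; De, 2018). Those results control the distribution of the sum. We must control its joint behavior with an arbitrary function of the same variables. Our proof is an interpolation in the tradition of Lindeberg and of Mossel, O'Donnell, and Oleszkiewicz (2010).

## The model and notation

An applicant has features $x\in\{0,\dots,q-1\}^d$ and a protected attribute $z\in[0,1]$. For each feature $i$, the user lists a *menu* $F_i$ of permitted tables
$$f_i:\{0,\dots,q-1\}\to\{-W,\dots,W\}.$$
A *scorecard* $f\in F=F_1\times\dots\times F_d$ defines the criterion
$$t_f(x)=\mathbb 1\Big[\sum_{i} f_i(x_i)\ge 0\Big].$$
An adjustable cutoff is represented by a constant feature. Each table also has a cost, and $\mathtt{cost}(f)$ is the sum of these costs. For example, it may count the tables changed from the original rule.

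Each applicant has an outcome vector $y\in[-1,1]^J$, and historical data are independent draws of $(x,y)$ from a population $\mu$. The *profile* of $f$ is
$$\Phi(f)=\mathbb E[y\,t_f(x)].$$
Given the user's criterion $t$, take $y=(1,\,z,\,1-2t(x))$. The profile then determines
$$\mathtt{rate}(f)=\Phi_1(f),\qquad \mathtt{share}(f)=\frac{\Phi_2(f)}{\Phi_1(f)},\qquad \mathtt{dist}(f)=\Pr[t_f\ne t]=\mathbb E[t]+\Phi_3(f).$$
As in Borgs et al., $\mathtt{div}(f)=1-|c-\mathtt{share}(f)|$ for a target share $c$. Further coordinates of $y$ can record other groups or measures of quality.

**Definition 1 ($(K,r)$-model).** The latent variable $\theta$ consists of a class in $[K]$, with any distribution, and an independent vector of traits, uniform on $[0,1]^r$. Given $\theta$, the features are independent. Within each class, every probability $\Pr[x_i\ge a\mid\theta]$ is nondecreasing in each trait. If $\nu$ is the resulting distribution of $x$, the population is *$\Lambda$-dominated* by the model when $\mu(x)\le\Lambda\nu(x)$ for all $x$.

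The case $\Lambda=1$ is an exact fit. Larger $\Lambda$ allows correlated traits of bounded density, or applicants who form an arbitrary self-selected $1/\Lambda$ fraction of test takers. The distribution of $y$ given $x$ is unrestricted.

**Notation.** The model is given as a table of conditional probabilities, constant on the cells of a grid with $n$ divisions per trait. We write $N=d+q+W+n+\sum_i|F_i|$. Running times count operations on real numbers and allow singular value decompositions at polynomial cost.

## Model instantiations

### University admissions

The tables $f_i(x_i)=-\mathbb 1[x_i<b_i]$ give the intersections of axis-aligned half-spaces studied by Borgs et al. The tables $f_i(x_i)=w_ix_i$ give admissions indices, with each integer weight restricted to any chosen set. A policy that admits students by class rank *or* by an index combines two scorecards.

### Classification

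For a label $y\in\{-1,1\}$, the error of $t_f$ is $\Pr[y=1]-\Phi(f)$. Our results therefore give proper agnostic learners for scorecards, including under a budget on the number of features used.

## Approximation guarantees

We now state our main result. All proofs appear in the appendix.

**Theorem 1.** *Suppose the population is $\Lambda$-dominated by a given $(K,r)$-model. If $r\ge1$, suppose also that all tables are nondecreasing. For $\epsilon,\delta\in(0,1/2)$, there is an algorithm with time and sample complexity*
$$N^{JK\left((r+1)\Lambda/\epsilon\right)^{O(r+1)}}\log(1/\delta)$$
*that outputs a list $\mathcal L\subseteq F$ and an estimate of each listed profile. With probability at least $1-\delta$, all estimates are within $\epsilon$ in every coordinate, and for every $f^*\in F$ there is $f\in\mathcal L$ with*
$$\|\Phi(f)-\Phi(f^*)\|_\infty\le\epsilon\qquad\text{and}\qquad\mathtt{cost}(f)\le\mathtt{cost}(f^*).$$

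The proof has three steps. First, a monotone coupling moves each applicant to one of constantly many product distributions while rarely changing any given rule's decision. Second, at a suitable scale, a total score consists of a deterministic part, many small terms, and boundedly many jumps on average. Third, the effect of these terms on the profile is determined by their means and by their projections onto a small subspace learned from the data.

**Corollary 1 (Greenlining).** *Call $f$ feasible if $\mathtt{rate}(f)\in[a_0,a_1]$, $\mathtt{div}(f)\ge d_0$, and $\mathtt{cost}(f)\le B$. Under the assumptions of Theorem 1, fix $K,r,\Lambda,\epsilon$, and $a_0>0$. A polynomial-time algorithm, with probability at least $1-\delta$, either correctly reports that no scorecard is feasible or returns $f\in F$ such that*
$$\mathtt{rate}(f)\in[a_0-\epsilon,a_1+\epsilon],\qquad \mathtt{div}(f)\ge d_0-\epsilon,\qquad \mathtt{cost}(f)\le B,$$
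*and $\mathtt{dist}(f)\le\mathtt{dist}(f^*)+\epsilon$ for every feasible $f^*$.*

**Corollary 2 (Unknown classes).** *Fix $K,q,J$, and $\epsilon$. If the features follow an unknown mixture of $K$ product distributions, the conclusion of Theorem 1 can be achieved in polynomial time from samples alone.*

### Criteria with several scorecards

Fix $\ell$ and a Boolean function $\mathsf B$ of $\ell$ bits. Let each menu list $\ell$-tuples of tables, and let the criterion be $\mathsf B(t_{f^1},\dots,t_{f^\ell})$.

**Theorem 2.** *Theorem 1 holds for these criteria, with the constant in $O(\cdot)$ depending on $\ell$.*

### Dependence on the number of traits

In the *gap task* with parameter $\epsilon$, some conjunction of cutoffs is promised to have rate at least $1/4$ and share at least $1/2+2\epsilon$. The goal is to find any scorecard with rate at least $1/8$ and share at least $1/2+\epsilon$. Under a $(1,r)$-model with $r\geq 1$ and $\Lambda=1$, our algorithm solves this task in time $N^{(r/\epsilon)^{O(r)}}$.

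**Theorem 3.** *(a) For every constant $\epsilon\in(0,1/5]$, the gap task is NP-hard on arbitrary datasets. (b) If it can be solved under $(1,r)$-models with $\Lambda=1$ in randomized time $N^{(r/\epsilon)^{o(r)}}$, then every problem in NP can be solved in randomized time $2^{s^{o(1)}}$ on inputs of length $s$.*

The appendix also shows that neither monotonicity assumption can be dropped, even with one trait.

## Limitations

Outside the setting of Corollary 2, the feature model must be supplied. Fitting it requires no protected attributes, but we do not show how to fit it efficiently. An algorithm for unknown models with continuous traits remains open.

Our guarantees concern the population, and their errors are additive, so very selective criteria are expensive to handle. The exponents are far too large for practical use.

Finally, the running time is polynomial in $W$ rather than $\log W$. This is unavoidable unless subset sum is easy. Take constant features with menus $\{0,w_i\}$, together with a fair bit $x_0$ scored as $x_0-1-T$. The rate is $1/2$ when the chosen weights sum to $T$, and is $0$ or $1$ otherwise.

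## Conclusion

When a few monotone traits explain the dependence among features, the search for a similar and more diverse criterion has a polynomial-time approximation scheme. This holds for conjunctions, point systems, and their combinations, whatever the protected attribute. The number of traits governs the exponent of the running time, and its doubly exponential effect is necessary.

## Additional results for university admissions

We derive Theorem 3 from the following result.

**Lemma 1 (Feldman et al., 2012, Theorem 1.1).** *For every constant $\kappa>0$, given labeled Boolean examples of which some conjunction of literals classifies a $1-\kappa$ fraction correctly, it is NP-hard to find a halfspace that classifies a $1/2+\kappa$ fraction correctly.*

*Proof of Theorem 3.* Take such an instance with $n_0$ examples and $\kappa\le1/100$. Use the label as $z$. Append the negation of each feature, so that the promised conjunction $t^*$ is a conjunction of cutoffs. Every scorecard on these features is a halfspace.

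Let $p$ be the fraction of examples with $z=1$. We may assume $|p-1/2|\le\kappa$, since otherwise a constant halfspace solves the instance. Let $S(t)$ be the average of $(2z-1)t(x)$ over the examples. The accuracy of $t$ is $1-p+S(t)$. Hence $S(t^*)\ge0.48$, and any halfspace with $S(t)\ge2\kappa$ solves the instance. In every population,
$$\mathbb E[(2z-1)t(x)]=2\,\mathtt{rate}\cdot(\mathtt{share}-1/2).\tag{1}$$

(a) Set $\kappa=\min(1/100,\epsilon/8)$ and use the examples as the dataset. The rate of $t^*$ lies in $[0.48,0.52]$, so its share exceeds $0.9\ge1/2+2\epsilon$. By (1), any solution of the gap task has $S\ge\epsilon/4\ge2\kappa$.

(b) Set $\kappa=1/100$. Let $r\ge3$ be the least integer with $r^{r-2}\ge n_0$, so $r\log r=O(\log n_0)$. Divide the trait cube into cells indexed by $\{0,\dots,r-1\}^r$. The middle layer, whose indices sum to $r(r-1)/2$, is an antichain. It is the largest of at most $r^2$ layers, so its mass is at least $1/r^2$. Its mass is at most $1/r$, since any $r-1$ coordinates determine the last.

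Assign the same number of middle cells to each example, using as many cells as possible. Their total mass $\omega$ is at least $1/(2r^2)$. In an assigned cell, $(x,z)$ is the corresponding example. Above the middle layer, all features are $1$. In the remaining cells, all features are $0$. Outside the assigned cells, $z$ is a fair coin.

This is a $(1,r)$-model of polynomial size in which $\mathbb E[(2z-1)t(x)]=\omega S(t)$. The conjunction $t^*$ accepts everyone above the middle layer, so its rate is at least $1/3$. By (1), its share is at least $1/2+0.24\,\omega$. The promise therefore holds with $\epsilon=\omega/10$, and any solution has $S\ge1/40>2\kappa$. Finally, $r/\epsilon\le20r^3$, so $(r/\epsilon)^{o(r)}=n_0^{o(1)}$. ∎

Both monotonicity assumptions are needed. If the features need not increase with the trait, a single trait can index the examples in (a). If instead the tables need not increase, let every feature equal that index. Give feature $i$ two tables: the zero table, and the table that equals $-1$ on the examples whose $i$th bit is $0$ and equals $0$ elsewhere. Searching these menus is again the hard problem in (a).

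## Proofs of approximation guarantees

Throughout, $C$ denotes absolute constants, which may differ between occurrences.

Under a product distribution, $\mathbb E_i$ averages over $x_i$, and $D_i=\mathrm{Id}-\mathbb E_i$. Norms are $L^2$ norms. Choose an orthonormal basis for each feature that contains the constant $1$. The products of these basis functions with at most $k$ nonconstant factors span the functions of *degree at most $k$*. There are at most $N^{2k}$ such products, and $g^{\le k}$ is the projection of $g$ onto their span. Parseval's identity gives
$$\sum_i\|D_ig^{\le k}\|^2\le k\|g^{\le k}\|^2,\qquad \|g-g^{\le k}\|^2\le\frac1k\sum_i\|D_ig\|^2.\tag{2}$$

**Lemma 2 (Esseen, 1968).** *Let $X_1,\dots,X_d$ be independent real random variables with independent copies $X_i'$. For every interval $I$ of length $\sigma>0$,*
$$\Pr\Big[\sum_iX_i\in I\Big]\le C\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2/\sigma^2\}\Big)^{-1/2}.$$

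### Reduction to independent features

Divide the trait cube into $G^r$ equal subcubes. A *cell* $Q$ consists of a class and a subcube. Let $\pi_Q$ be its probability under the model, $\theta_Q$ its lower corner, and $\nu_Q$ the product distribution of the features given $\theta_Q$.

**Lemma 3.** *Under the assumptions of Theorem 1, there is a randomized map $x\mapsto(Q,\tilde x)$, computable in time $KN^{O(r+1)}$, with the following properties when $x\sim\mu$.*

1. *The output equals any given pair $(Q,u)$ with probability at most $\Lambda\pi_Q\nu_Q(u)$.*
2. *For every $f\in F$, we have $\Pr[t_f(\tilde x)\ne t_f(x)]\le\Lambda r/G$.*

*Proof.* Realize the model as $x_i=X_i(\theta,U_i)$. Here the $U_i$ are uniform on $[0,1]$, independent of each other and of $\theta$, and $X_i(\theta,\cdot)$ is the conditional quantile function. Each $X_i$ is nondecreasing in the traits.

Given $x$, draw $(\theta,U)$ from its posterior under the model. To do so, apply Bayes' rule to the table, and then draw each $U_i$ uniformly from the interval consistent with $\theta$ and $x_i$. Output the cell $Q$ containing $\theta$ and the vector $\tilde x_i=X_i(\theta_Q,U_i)$.

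Since $\mu(x)\le\Lambda\nu(x)$, every event concerning $(\theta,U)$ has at most $\Lambda$ times its probability under the model. This proves the first property.

If $r=0$, then $\tilde x=x$. Otherwise, let $p_f(\theta)$ be the acceptance probability given $\theta$. For fixed $U$, the decision is nondecreasing in the traits. Thus, under the model and conditioned on $Q$, the decision changes with probability at most
$$p_f\big(\theta_Q+(1,\dots,1)/G\big)-p_f(\theta_Q).$$
We use the standard partition of a grid into diagonals (see, e.g., Harms and Yoshida, 2022). Within a class, the cells form at most $rG^{r-1}$ chains in direction $(1,\dots,1)$. Along each chain these differences telescope to at most $1$. Their average is therefore at most $r/G$. ∎

### Smoothing a scorecard

In this subsection and the next, fix a product distribution. Let $\alpha\le1/3$ be the reciprocal of an integer, and set
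$$L=\alpha^{-4},\quad k=\alpha^{-6},\quad \eta=\alpha^{12},\quad \beta=\alpha^{8},\quad A=\frac{2L}{\eta^2},\quad m=\frac{2A}{\beta}+4,$$
$$\gamma=\frac{\alpha}{mA},\qquad \tau=\Big(\frac{\alpha^8}{mA}\Big)^2,\qquad \zeta=\frac{\alpha\gamma}{mk}.\tag{3}$$
All these quantities and their reciprocals are at most polynomial in $1/\alpha$, and $\zeta\le\beta$.

Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a *scale* $\sigma\in\{1,2,4,\dots\}$, define
$$h_f(x)=h\Big(\sum_if_i(x_i)/\sigma\Big).$$
Let $\mathrm{clip}$ be projection onto $[-1,1]$. We center each table as in Huber (1964): its *center* $b_i$ is the least number in $[-W,W]$ with $\mathbb E\,\mathrm{clip}(f_i(x_i)/\sigma-b_i)=0$. Such a number exists by continuity. Define the *increments* and *energies*
$$a_i=f_i(x_i)/\sigma-b_i,\qquad e_i=\mathbb E\min\{1,a_i^2\},\qquad \mathcal E_\sigma(f)=\sum_ie_i.$$

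**Lemma 4.** *(a) Every $f$ has a scale $\sigma\le6\sqrt d\,W$ such that $\mathcal E_\sigma(f)\le L$ and either $\sigma=1$ or $\mathcal E_\sigma(f)\ge L/32$.*

*(b) Suppose $\mathcal E_\sigma(f)\le2L$ and either $\sigma=1$ or $\mathcal E_\sigma(f)\ge L/64$. Then $\|t_f-h_f\|\le C\alpha$ and $\|h_f-h_f^{\le k}\|\le C\alpha$.*

*Proof.* Let $a_i'$ be an independent copy of $a_i$, and put $\tilde e_i=\mathbb E\min\{1,(a_i-a_i')^2\}$. Since $\mathrm{clip}(a_i)$ has mean zero,
$$e_i=\tfrac12\mathbb E\big(\mathrm{clip}(a_i)-\mathrm{clip}(a_i')\big)^2\le2\tilde e_i.$$
Also $\tilde e_i\le4e_i$. Halving the scale multiplies $\tilde e_i$ by at most $4$, so $\mathcal E_{\sigma/2}\le32\,\mathcal E_\sigma$. Moreover, $\mathcal E_\sigma\le8dW^2/\sigma^2$. The least scale with $\mathcal E_\sigma\le L$ therefore satisfies (a).

For (b), the functions $t_f$ and $h_f$ differ only when the total score lies in $(-\sigma,0)$. This is impossible if $\sigma=1$, because scores are integers. Otherwise it has probability at most $C/\sqrt L=C\alpha^2$ by Lemma 2.

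Finally, $\|D_ih_f\|^2$ is half the mean squared change in $h_f$ when $x_i$ is resampled. It is thus at most $C\tilde e_i$. By (2), $\|h_f-h_f^{\le k}\|^2\le CL/k=C\alpha^2$. ∎

### An invariance principle

Fix a scale $\sigma$ and a function $g$ of degree at most $k$ with $\|g\|=1$.

Let $\mathcal H$ be the space of tuples $v=(v_1(x_1),\dots,v_d(x_d))$ of mean-zero functions, with inner product $\langle v,w\rangle=\sum_i\mathbb E[v_iw_i]$. Define a linear map $\Gamma$ from functions of $x$ to $\mathcal H$ by
$$(\Gamma u)_i=\mathbb E\big[(D_ig)(\mathbb E_iu)\,\big|\,x_i\big].$$
Its $i$th component is the projection $\mathbb E_i$ followed by the integral operator with kernel $D_ig$. Its squared Hilbert–Schmidt norm is therefore $\sum_i\|D_ig\|^2\le k$.

Let $V\subseteq\mathcal H$ be spanned by the left singular vectors of $\Gamma$ with singular value above $\gamma$, and let $\Pi_V$ be the projection onto $V$. Then
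$$\dim V\le k/\gamma^2,\qquad |\langle\Gamma u,w\rangle|\le\|u\|\big(\sqrt k\,\|\Pi_Vw\|+\gamma\|w\|\big).\tag{4}$$
The subspace $V$ does not depend on the scorecard.

Next fix a set $P\subseteq[d]$ of *pinned* features and at most $A/\beta$ *marks* in $\{a\in\mathbb R:|a|>\eta\}$. The marks divide this set into *bins*: the marks themselves, and the open intervals that remain. The *tests* are the at most $m$ functions
$$a\,\mathbb 1[|a|\le\eta],\qquad a^2\,\mathbb 1[|a|\le\eta],\qquad \mathbb 1[a\in I]\ \text{ for each bin }I.$$

**Definition 2 (Fingerprint).** For a test $\psi$, let $M_\psi(f)=\sum_{i\notin P}\mathbb E\psi(a_i)$. Let $w_\psi(f)\in\mathcal H$ have components $\psi(a_i)-\mathbb E\psi(a_i)$ for $i\notin P$ and $0$ for $i\in P$. The *fingerprint* of $f$ consists of the numbers
$$\sum_ib_i,\qquad \mathcal E_\sigma(f),\qquad M_\psi(f),\qquad \langle v,w_\psi(f)\rangle,$$
where $\psi$ ranges over the tests and $v$ over a fixed orthonormal basis of $V$.

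The fingerprint has $\alpha^{-O(1)}$ entries. Each is a sum of one term per feature. That term depends only on the feature's table and has absolute value at most $W$.

**Lemma 5 (Invariance).** *Suppose that $f$ and $f^*$ satisfy the following conditions.*

1. *They use the same tables on $P$.*
2. *Each has total energy at most $2L$, and energy at most $\tau$ on every feature outside $P$.*
3. *For every open bin $I$, the increments of $f^*$ satisfy $\sum_{i\notin P}\Pr[a_i^*\in I]\le\beta$.*
4. *Their fingerprints differ by at most $\zeta$ in every entry.*

*Then $|\langle g,h_f-h_{f^*}\rangle|\le C\alpha$.*

*Proof.* Fix $\lambda\in[0,1]$. Independently for each $i$, and independently of $x$, let $\xi_i=a_i$ with probability $\lambda$ and $\xi_i=a_i^*$ otherwise. Put
$$Y=\sum_{i\in[d]}(b_i^*+\xi_i),\qquad Y_i=Y-\xi_i,\qquad Z(\lambda)=\mathbb E[g\,h(Y)].$$
Then $Z(0)=\langle g,h_{f^*}\rangle$. Since the sums of centers differ by at most $\zeta$, we also have $|Z(1)-\langle g,h_f\rangle|\le C\zeta$. It suffices to prove $|Z'(\lambda)|\le C\alpha$.

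From now on, sums over $i$ exclude $P$. Differentiating one selection probability at a time gives
$$Z'(\lambda)=T(a)-T(a^*),\qquad\text{where}\quad T(a)=\sum_i\mathbb E\big[g\cdot\big(h(Y_i+a_i)-h(Y_i)\big)\big].$$
We estimate $T(a)$. The same estimates apply to $T(a^*)$, with the same variables $Y$ and $Y_i$.

We need two preliminary bounds. Call a function *tame* if it is bounded by $C$ and is $C$-Lipschitz. Since $\mathbb E\min\{1,\xi_i^2\}\le\tau$, every tame $\varphi$ satisfies
$$\|\varphi(Y)-\varphi(Y_i)\|\le C\sqrt\tau.\tag{5}$$
Also, $\sum_i\Pr[|a_i|>\eta]\le\sum_ie_i/\eta^2\le A$, and every test satisfies
$$\sum_i|\mathbb E\psi(a_i)|\le A,\qquad \sum_i\mathbb E\psi(a_i)^2\le A.\tag{6}$$
Only the first inequality for the first test needs explanation. By the choice of center, its mean is $-\mathbb E\big[\mathrm{clip}(a_i)\mathbb 1[|a_i|>\eta]\big]$, which is at most $\Pr[|a_i|>\eta]$ in absolute value.

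Choose a point $a_I$ in each bin $I$. Associate with the three kinds of test the tame functions $\varphi_\psi(s)=h'(s)$, $h''(s)/2$, and $h(s+a_I)-h(s)$, respectively. Define $R$ by
$$h(s+a)-h(s)=\sum_\psi\varphi_\psi(s)\psi(a)+R(s,a).\tag{7}$$
For an open bin $I$, let $o_I(s)=h(s+\sup I)-h(s+\inf I)$. These functions are tame and nonnegative. They satisfy $\sum_Io_I(s)\le1$, because $h$ is monotone and the bins are disjoint. Taylor's theorem for $|a|\le\eta$ and monotonicity for $|a|>\eta$ give
$$|R(s,a)|\le C\eta\min\{1,a^2\}+\sum_{I\text{ open}}\mathbb 1[a\in I]\,o_I(s).\tag{8}$$
In particular, $|R|\le C$.

**Claim 1.** $\big|\sum_i\mathbb E[g\,R(Y_i,a_i)]\big|\le C\alpha$.

*Proof of Claim 1.* Write $R_i=R(Y_i,a_i)$ and $p_{iI}=\Pr[a_i\in I]$. Conditions 3 and 4 give $\sum_ip_{iI}\le2\beta$ for every open bin. Also $\sum_{i,I}p_{iI}\le A$. Since $Y_i$ does not depend on $x_i$, inequality (8) yields
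$$\sum_i\mathbb E_i|R_i|\le C\eta L+2\beta\sum_{I\text{ open}}o_I(Y)+\sum_{i}\sum_{I\text{ open}}p_{iI}\,|o_I(Y_i)-o_I(Y)|.$$
By (5), the left side has norm at most $C(\eta L+\beta+A\sqrt\tau)\le C\alpha^8$.

Now split $g=\mathbb E_ig+D_ig$ in the $i$th term. As $\mathbb E_i$ is self-adjoint,
$$\Big|\sum_i\mathbb E[(\mathbb E_ig)R_i]\Big|\le\mathbb E\Big[|g|\sum_i\mathbb E_i|R_i|\Big]\le C\alpha^8.$$
By Cauchy–Schwarz and the bound $R_i^2\le C|R_i|$,
$$\Big|\sum_i\mathbb E[(D_ig)R_i]\Big|\le\sqrt k\,\Big(\sum_i\mathbb ER_i^2\Big)^{1/2}\le C\sqrt{k\alpha^8}=C\alpha.\qquad\square$$

**Claim 2.** *For each test $\psi$, let $u_\psi(x)=\mathbb E[\varphi_\psi(Y)\mid x]$. Then*
$$\Big|\sum_i\mathbb E[g\,\varphi_\psi(Y_i)\psi(a_i)]-\langle g,u_\psi\rangle M_\psi(f)-\langle\Gamma u_\psi,w_\psi(f)\rangle\Big|\le CA\sqrt{k\tau}.$$

*Proof of Claim 2.* Drop the subscript $\psi$ and write $\psi(a_i)=\mathbb E\psi(a_i)+w_i$. By (5) and (6), the means contribute $\langle g,u\rangle M(f)$, up to an error of $CA\sqrt\tau$.

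For the centered parts, $(\mathbb E_ig)\varphi(Y_i)$ does not depend on $x_i$, so
$$\mathbb E[g\,\varphi(Y_i)w_i]=\mathbb E[(D_ig)\varphi(Y_i)w_i].$$
Let $\Delta_i=\varphi(Y_i)-\mathbb E_i\varphi(Y)=\mathbb E_i[\varphi(Y_i)-\varphi(Y)]$. This variable has norm at most $C\sqrt\tau$ and is independent of $x_i$. Replacing $\varphi(Y_i)$ with $\mathbb E_i\varphi(Y)$ therefore changes the sum by at most
$$\sum_i\|D_ig\|\,\|\Delta_i\|\,\|w_i\|\le C\sqrt{\tau kA}.$$
After this replacement, averaging over the random selections gives $\sum_i\mathbb E[(D_ig)(\mathbb E_iu)w_i]=\langle\Gamma u,w(f)\rangle$. $\square$

We now finish the proof of Lemma 5. The functions $u_\psi$ are the same for $T(a)$ and $T(a^*)$, and $\|u_\psi\|\le C$. By Condition 4, (4), and (6),
$$|M_\psi(f)-M_\psi(f^*)|\le\zeta,\qquad \|\Pi_V(w_\psi(f)-w_\psi(f^*))\|\le\frac{\zeta\sqrt k}{\gamma},\qquad \|w_\psi(f)-w_\psi(f^*)\|\le2\sqrt A.$$
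Combining (4), (7), and the two claims gives
$$|Z'(\lambda)|\le C\alpha+Cm\Big(A\sqrt{k\tau}+\zeta+\frac{k\zeta}{\gamma}+\gamma\sqrt A\Big).$$
By (3), this is at most $C\alpha$. ∎

### Proof of Theorem 1

Take $G=\lceil4(r+1)\Lambda/\epsilon\rceil$, so that there are $K'=KG^r$ cells. Take $1/\alpha=\lceil C_0\Lambda/\epsilon\rceil$ for a sufficiently large absolute constant $C_0$.

**Estimation.** Apply Lemma 3 to each sample. For each cell $Q$, coordinate $j$, and $u$ in the support of $\nu_Q$, define
$$g_{Q,j}(u)=\frac{\mathbb E\big[y_j\,\mathbb 1[\text{the output is }(Q,u)]\big]}{\nu_Q(u)}.$$
Norms and inner products involving $g_{Q,j}$ are taken under $\nu_Q$. Lemma 3 gives $|g_{Q,j}|\le\Lambda\pi_Q$ and
$$\Big|\Phi_j(f)-\sum_Q\langle g_{Q,j},t_f\rangle\Big|\le\epsilon/4\qquad\text{for all }f\in F.\tag{9}$$
For a basis function $\chi$, the coefficient $\langle g_{Q,j},\chi\rangle$ is the mean of the observable variable $y_j\,\mathbb 1[\text{the cell is }Q]\,\chi(\tilde x)$. This variable has second moment at most $\Lambda$. Using medians of means, estimate every coefficient of degree at most $k$ to within $\alpha/(K'N^k)$. With probability at least $1-\delta/2$, the resulting functions satisfy
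$$\|\hat g_{Q,j}-g_{Q,j}^{\le k}\|\le\alpha/K'\qquad\text{for all }Q,j.$$
Assume this event. For each nonzero $\hat g_{Q,j}$, compute the subspace $V$ associated with $\hat g_{Q,j}/\|\hat g_{Q,j}\|$.

**Search.** Enumerate all choices of the following:

- a scale $\sigma_Q\le6\sqrt d\,W$ for each cell;
- a set $P$ of at most $K'L/\tau$ pinned features, with a table for each;
- at most $A/\beta$ marks for each cell, chosen among the at most $N^2$ values that increments of menu tables take at that cell's scale.

For each choice, restrict the menus on $P$ to the chosen tables. Outside $P$, keep only the tables whose energy is at most $\tau$ in every cell.

Concatenate the fingerprints for all pairs $(Q,j)$, using $V=\{0\}$ when $\hat g_{Q,j}=0$. The result has $D=JK'\alpha^{-O(1)}$ entries. Round each table's contribution to each entry down to a multiple of $\zeta/d$. Partial sums then take at most $(Cd^2W/\zeta)^D$ values. By dynamic programming over the features, find a cheapest scorecard for each attainable rounded sum, and add it to $\mathcal L$.

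There are $N^{K'\alpha^{-O(1)}}$ choices, so the search takes time $N^{JK'\alpha^{-O(1)}}$. Finally, estimate all listed profiles from $O(\epsilon^{-2}\log(J|\mathcal L|/\delta))$ fresh samples. By Hoeffding's inequality, these estimates are within $\epsilon$ with probability at least $1-\delta/2$. The total time and sample size are as stated.

**Correctness.** Fix $f^*\in F$. Choose its scales by Lemma 4(a). Pin the features on which it has energy above $\tau$ in some cell, using its own tables. There are at most $K'L/\tau$ such features.

In each cell, consider the measure $\sum_{i\notin P}\Pr[a_i^*\in\cdot\,]$ on $\{|a|>\eta\}$. It has finite support and mass at most $A$. Scan its atoms in increasing order. Mark an atom whenever the mass accumulated since the previous mark, including that atom, exceeds $\beta$. This uses at most $A/\beta$ marks and leaves mass at most $\beta$ in every open bin.

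The algorithm enumerates this choice, and $f^*$ survives the restriction of the menus. Hence $\mathcal L$ contains a scorecard $f$ from the restricted menus with the same rounded sum and no greater cost. Its fingerprint is within $\zeta$ of that of $f^*$ in every entry. In particular, its energies are within $\zeta\le L/64$ of those of $f^*$. So in every cell, Lemma 4(b) applies to both scorecards and Lemma 5 applies to the pair.

Write $g=g_{Q,j}$ and $\hat g=\hat g_{Q,j}$. We have
$$\langle g,t_f\rangle=\langle\hat g,h_f\rangle+\langle g,t_f-h_f\rangle+\langle g,h_f-h_f^{\le k}\rangle+\langle g^{\le k}-\hat g,h_f\rangle,$$
and likewise for $f^*$. Therefore
$$|\langle g,t_f-t_{f^*}\rangle|\le C\alpha(\|\hat g\|+\|g\|)+2\alpha/K'\le C\alpha(\Lambda\pi_Q+1/K').$$
Summing over cells and applying (9) twice gives
$$|\Phi_j(f)-\Phi_j(f^*)|\le\epsilon/2+C\alpha\Lambda\le\epsilon.\qquad\blacksquare$$

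### Proofs of the corollaries

*Proof of Corollary 1.* Run Theorem 1 with accuracy $\epsilon'=\epsilon a_0/20$. Keep the listed scorecards with cost at most $B$, estimated rate in $[a_0-2\epsilon',a_1+2\epsilon']$, and estimated diversity at least $d_0-\epsilon/2$. Return the one with the least estimate of $\Phi_3$, or report infeasibility if none remains.

Suppose $0\le b\le a$, with $a,a'>0$ and $|a-a'|,|b-b'|\le\Delta$. Then $|b'/a'-b/a|\le2\Delta/a'$. Every feasible $f^*$ has a listed representative of no greater cost whose estimated profile is within $2\epsilon'$ of $\Phi(f^*)$. Its estimated rate is at least $0.9a_0$, so its estimated share is within $\epsilon/4$ of $\mathtt{share}(f^*)$. It is therefore kept.

By the same inequality, the true share of the returned scorecard is within $\epsilon/8$ of its estimate. Its rate lies within $3\epsilon'$ of $[a_0,a_1]$, and its distance is at most $\mathtt{dist}(f^*)+3\epsilon'$. ∎

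*Proof of Corollary 2.* For fixed $K$ and $q$, Feldman, O'Donnell, and Servedio (2008) learn a mixture of $K$ product distributions to Kullback–Leibler divergence $\Delta^2$ in time $\mathrm{poly}(d/\Delta)\log(1/\delta)$. Their output $\hat\nu$ is itself such a mixture. By Pinsker's inequality, it is within total variation distance $\Delta$ of the true one.

Let $\mu'$ have feature distribution $\hat\nu$ and the same conditional distribution of $y$ as $\mu$, extended arbitrarily where undefined. Theorem 1 applies to $\mu'$ with $r=0$ and $\Lambda=1$. It uses a polynomial number $M$ of samples, and $M$ does not depend on $\hat\nu$. Running it on samples from $\mu$ instead increases the failure probability by at most $M\Delta$. Profiles under $\mu$ and $\mu'$ differ by at most $2\Delta$. Take $\Delta=\min(\epsilon,\delta/M)$ and rescale $\epsilon$ and $\delta$ by constants. ∎

### Proof of Theorem 2

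Constants may now depend on $\ell$. Expand $\mathsf B$ as a multilinear polynomial. It suffices to match the correlations of each product $\prod_{s\in S}t_{f^s}$ with $S\subseteq[\ell]$.

Multiply $G$ by $\ell$, so that a union bound in Lemma 3 gives (9). Give each of the $\ell$ scorecards its own scales, centers, energies, and marks. Pin a feature if its energy exceeds $\tau$ in any of them. Lemma 4(b) extends to products because $|\prod_su_s-\prod_sv_s|\le\sum_s|u_s-v_s|$ for numbers in $[0,1]$. This inequality bounds both the smoothing error and the effect of resampling a feature.

In Lemma 5, the variables $a_i,\xi_i$, and $Y$ become vectors in $\mathbb R^\ell$, with one random selection per feature. Use as tests all products $\prod_s\psi_s(a^s)$ in which each factor is an earlier test or the constant $1$, and at least one factor is a test. The fingerprint records the statistics of these tests, together with the sum of centers and the total energy of each scorecard. Replace $m$ by $(m+1)^\ell$ in (3).

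Inequality (5) is unchanged. Inequality (6) is unchanged for products containing one test. For the other products, it follows from $|\psi|\le1$ and $2|\psi\psi'|\le\psi^2+\psi'^2$.

Multiplying the expansions (7) of $h(Y_i^s+a_i^s)$ over $s\in S$ gives an expansion in the new tests with tame coefficients. Its remainder is at most $C\sum_s|R^s(Y_i^s,a_i^s)|$ in absolute value, where $R^s$ is the remainder for scorecard $s$. The proof of Claim 1 uses only this bound on the absolute value of the remainder, together with (5) and (8). The proof of Claim 2 uses only (5), (6), and the definition of $\Gamma$. Thus Lemma 5 holds for each product.

The fingerprint still has $\alpha^{-O(1)}$ entries for each cell and outcome, and it remains additive over features. The estimation, search, and correctness steps of Theorem 1 now apply to it. ∎
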